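# Curvature and the sample complexity of inverse diffusion metric inference in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a diagonal entry of the inverse diffusion metric from $n$ independent observations of an unknown density $e^{-V}$ on $\mathbb R^d$, with constants independent of $d$. If $V$ is strongly convex and obeys dimension-free derivative bounds through an integer order $s\ge2$, the minimax risk for a coordinate score is of order $\{\log(d/\log n)/\log n\}^s$ for $d\le n\le e^{c_0d}$. Strong convexity alone gives the same formula with $s=1$ when also $\log n\le\sqrt d$, even with an unknown reflecting boundary. A small fixed accuracy $\varepsilon$ therefore costs $d^{\Theta(\varepsilon^{-1/s})}$ observations. Smoothness and a Poincaré inequality cannot replace convexity. For every $\delta>0$, a fixed accuracy depending on $\delta$ requires $d^{(\log d)^{1-o(1)}}$ observations among densities with Poincaré constant at most one, bounded Hessian and $\nabla^2V\succeq-\delta I$. If the Hessian may have norm of order $\log d$, a fixed accuracy requires $\exp(cd/\log d)$ observations.

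## 1 Model and results

The inverse diffusion metric records how slowly Langevin diffusion averages a score. In fixed dimension, Schubr [13] found the minimax rate $n^{-1/2}+n^{-4s/(4s+d)}$ for a diagonal entry over a Hölder class. That expression is not small until $\log n$ is large compared with $d$. We ask what can be learned from fewer observations. Under positive curvature, polynomially many suffice for any fixed accuracy. Any fixed amount of negative curvature destroys this property, even when the diffusion keeps a unit spectral gap.

The upper bound uses no pilot density. It approximates the Poisson solution by polynomials in the energy norm of the unknown law. The lower bounds couple the score to a random function that has moderate energy and looks like independent noise on the sample.

Let $f=e^{-V}$ be a density on $\mathbb R^d$ and $u$ a known score. Put $P_fg=\int fg$, $u_f=u-P_fu$ and $A_f=-\operatorname{div}(f\nabla)$. The target is

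$$F(f)=\langle fu_f,A_f^{-1}(fu_f)\rangle=\sup_{\phi\in H^1(f)}\{2\operatorname{Cov}_f(u,\phi)-P_f|\nabla\phi|^2\}.\tag{1}$$

Here $H^1(f)$ is the closure of $C_c^\infty(\mathbb R^d)$ in the weighted Sobolev norm, so any boundary of the support is reflecting. The Poincaré constant $C_P(f)$ is the least $C$ with $\operatorname{Var}_f\phi\le CP_f|\nabla\phi|^2$ on this space. We write $\|\cdot\|$ for the $L^2(f)$ norm and $|\cdot|$ for the Hilbert–Schmidt norm of a tensor.

Let $\mathcal F_1$ be the set of densities for which $V-|x|^2/2$ is convex, with the value $+\infty$ allowed. Fix $B>1$. For an integer $s\ge2$, let $\mathcal F_s$ consist of the members of $\mathcal F_1$ with $V\in C^s(\mathbb R^d)$ and

$$|\nabla^j\partial_vV|\le B\qquad(|v|=1,\ 1\le j\le s-1).\tag{2}$$

Thus $\mathcal F_2$ is the class $I\preceq\nabla^2V\preceq BI$. All these conditions are preserved under products. For a class $\mathcal F$ and $n$ independent observations, set

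$$\mathcal R_n(\mathcal F)=\inf_{\widehat F}\sup_{f\in\mathcal F}\big(\mathbb E_f|\widehat F-F(f)|^2\big)^{1/2}.$$

**Theorem 1.** *There is an absolute $c_0>0$ with the following property. Let $d\ge2$, $d\le n\le e^{c_0d}$ and $\ell=\log n/\log(d/\log n)$. Let $s\ge1$ be an integer and let $u$ be smooth with $|\nabla^ju|\le1$ for $1\le j\le s$. Then*

$$\mathcal R_n(\mathcal F_s)\le C\ell^{-s}.$$

*The estimator does not use $s$ or $B$ and needs polynomially many arithmetic operations in $n$. For $u=x_1$,*

$$\mathcal R_n(\mathcal F_s)\ge c\ell^{-s}$$

*if $s\ge2$, and also if $s=1$ and $\log n\le\sqrt d$. The constants $c,C>0$ depend only on $s$ and $B$.*

Let $\mathcal G(\delta,K)$ be the set of densities with $V\in C^{1,1}(\mathbb R^d)$, $-\delta I\preceq\nabla^2V\preceq KI$ almost everywhere, and $C_P(f)\le1$. For $u=x_1$ the target lies in $[0,1]$ on this class.

**Theorem 2.** *Let $u=x_1$. There are absolute $K,c>0$ such that, for every $\delta\in(0,1]$ and all $d\ge d_0(\delta)$,*

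$$\mathcal R_n(\mathcal G(\delta,K))\ge c\delta^2\qquad\text{whenever}\qquad\log n\le\frac{c\delta^3(\log d)^2}{(\log\log d)^3}.$$

Theorem 3, in Section 6, gives a nearly exponential lower bound when the Hessian bound is logarithmic. We prove no matching upper bounds for Theorems 2 and 3, and we leave open the case of potentials that are convex without being strongly convex.

Chaubet and Divol [6] obtained the fixed-dimensional rate for eigenvalues. Empirical variational estimators appear in [4, 12], with approximation errors that depend on the unknown law. Bizeul and Klartag [2] found the scale $\log d/\log n$ in Lipschitz regression, and the use of random polynomials in Section 4 is related to their entropy bound. The Gaussian rate of $L^2$ polynomial approximation under strongly log-concave laws, which they announced, is proved in [3]. Our contraction (3) is a form of that phenomenon, obtained from the monotonicity formula of Klartag and Putterman [8], and we claim no novelty for it. Theorem 1 needs the further approximation of gradients at every order. The use of a positive energy increment in the lower bounds follows [13].

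## 2 Polynomial approximation in energy

Let $S_t$ be convolution with $N(0,tI)$. Call $f$ $\alpha$-convex if $V-\alpha|x|^2/2$ is convex. We use two classical facts [1]. Such an $f$ satisfies the Poincaré inequality with constant $1/\alpha$, for functions with a weak gradient in the interior of its support. Also, $f_t=S_tf$ is $\alpha/(1+\alpha t)$-convex.

Let $\mathcal P_k$ be the polynomials of degree less than $k$, and let $E_k(g;f)$ be the $L^2(f)$ distance from $g$ to $\mathcal P_k$. For $\alpha$-convex $f$ and $g\in L^2(f_t)$ we first show

$$E_k(S_tg;f)\le(1+\alpha t)^{-k/2}E_k(g;f_t).\tag{3}$$

Scale to $\alpha=1$. Since $S_t$ preserves $\mathcal P_k$, it suffices to prove (3) with the $L^2(f_t)$ norm of $g$ on the right. By density we may take $g$ bounded. We may also take $f$ compactly supported. Indeed, conditioning on a large ball preserves convexity, and the left side is a continuous function of finitely many convergent moments.

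Let $h\ne0$ be the component of $S_tg$ orthogonal to $\mathcal P_k$. Now let $t$ vary, and put

$$h_t=S_t(hf)/f_t,\qquad H(t)=P_{f_t}h_t^2,\qquad J(t)=P_{f_t}|\nabla h_t|^2.$$

By duality it is enough to show $H(t)\le(1+t)^{-k}\|h\|^2$. Write $f_t=e^{-V_t}$ and $L_t=\Delta-\nabla V_t\cdot\nabla$. The spatial derivatives of $h_t$ are multiples of cumulants of bounded variables, $\nabla^2V_t$ is bounded, and $f_t$ has Gaussian tails. This justifies the integrations by parts below.

The operator $\square=\partial_t-\frac12\Delta+\nabla V_t\cdot\nabla$ satisfies $\frac d{dt}P_{f_t}\varphi_t=P_{f_t}\square\varphi_t$. Moreover $\square h_t=0$ and $\square\nabla h_t=-\nabla^2V_t\nabla h_t$. Hence $H'=-J$, and Bochner's identity gives

$$\begin{aligned}J'&=-P_{f_t}\{|\nabla^2h_t|^2+2\nabla^2V_t(\nabla h_t,\nabla h_t)\}\\&=-P_{f_t}\{(L_th_t)^2+\nabla^2V_t(\nabla h_t,\nabla h_t)\}\le-\frac{J^2}H-\frac J{1+t}.\end{aligned}$$

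Here $H>0$ because Gaussian convolution is injective. It follows that $(1+t)J/H$ is nonincreasing.

To find its behavior at infinity, write

$$h_t(\sqrt t\,z)=\frac{P_f\big[h\,e^{x\cdot z/\sqrt t-|x|^2/2t}\big]}{P_f\big[e^{x\cdot z/\sqrt t-|x|^2/2t}\big]}.$$

For $t\ge1$, Taylor's formula and orthogonality bound the numerator by $Ct^{-k/2}e^{C|z|}$. The denominator lies between $ce^{-C|z|}$ and $Ce^{C|z|}$, and it is the density of $z$ relative to the standard Gaussian. Thus $H(t)=O(t^{-k})$, with a constant that may depend on $f$ and $h$. If $(1+t)J/H$ took a value $k'<k$, monotonicity would give $H(t)\ge ct^{-k'}$ for large $t$. Therefore $H'\le-kH/(1+t)$ at all times. Since $H\le\|h\|^2$, this proves (3).

Next let $f\in\mathcal F_1$, $r\ge2$ and $k\ge2r$. For $g$ with weak derivatives through order $r$ in $L^2(f)$, we claim

$$\inf_{p\in\mathcal P_k}\|\nabla(g-p)\|\le C_rk^{-(r-1)/2}\|\nabla^rg\|.\tag{4}$$

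Take $X\sim f$ and an independent Brownian motion $Z$, and put $Y_t=X+Z_t$. Define symmetric Hermite tensors by $e^{\xi\cdot z-t|\xi|^2/2}=\sum_j\langle\mathsf H_j(z,t),\xi^{\otimes j}\rangle/j!$. Different orders are orthogonal, and $\mathbb E\langle T,\mathsf H_j(Z_t,t)\rangle^2=j!\,t^j|T|^2$ for symmetric $T$. The process

$$M_t=\sum_{j<r}\frac1{j!}\langle\nabla^jg(X),\mathsf H_j(Z_t,t)\rangle$$

is a martingale. Given $Y_t=y$, regard it as a function of $X=x$, with $Z_t=y-x$. Its derivative in $x_i$ telescopes to

$$\frac1{(r-1)!}\langle\nabla^{r-1}\partial_ig(x),\mathsf H_{r-1}(y-x,t)\rangle.$$

The conditional law of $X$ is $t^{-1}$-convex. Writing $v_t(Y_t)=\mathbb E[M_t\mid Y_t]$, its Poincaré inequality gives

$$\mathbb E|M_t-v_t(Y_t)|^2\le t^r\|\nabla^rg\|^2.\tag{5}$$

Let $e(t)$ be the $L^2$ distance from $M_t$ to $\{p(Y_t):p\in\mathcal P_k\}$. For $t<t'$, the variable $M_t-S_{t'-t}v_{t'}(Y_t)$ is the conditional expectation of $M_{t'}-v_{t'}(Y_{t'})$ given $(X,Z_t)$. Also $E_k(v_{t'};f_{t'})\le e(t')$. Apply (5), and then (3) to $f_t$, to obtain

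$$e(t)\le(t')^{r/2}\|\nabla^rg\|+\Big(\frac{1+t}{1+t'}\Big)^{k/2}e(t').$$

Iterate along $1+t_i=\exp(2i/k)$. Each contraction factor is $\exp(-1)$, and $t_i^{r/2}\le(2i/k)^{r/2}\exp(i/2)$. The terminal term vanishes because $e(t_i)\le(\mathbb EM_{t_i}^2)^{1/2}=O(\exp(i/2))$. Hence $e(t_1)\le C_rk^{-r/2}\|\nabla^rg\|$.

Let $q$ attain $e(t_1)$ and put $p=S_{t_1}q\in\mathcal P_k$. The first Hermite component of $M_{t_1}-q(Y_{t_1})$ is $\nabla(g-p)(X)\cdot Z_{t_1}$. Thus $t_1\|\nabla(g-p)\|^2\le e(t_1)^2$. Since $t_1\ge2/k$, (4) follows.

## 3 Regularity and upper bounds

Let $\phi$ be the centered maximizer in (1). It solves $-L\phi=u_f$ weakly, where $L=\Delta-\nabla V\cdot\nabla$. We show that

$$\|\nabla^{s+1}\phi\|\le C\qquad(f\in\mathcal F_s).\tag{6}$$

The basic estimate is that a weak solution $\varphi\in H^1(f)$ of $-L\varphi=g$, with $g\in L^2(f)$ centered, satisfies

$$\|\nabla\varphi\|\le\|g\|,\qquad\|\nabla^2\varphi\|\le\|g\|\qquad(f\in\mathcal F_1).\tag{7}$$

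The first bound is the Poincaré inequality. For smooth finite $V$, the second is Bochner's inequality, because $C_c^\infty$ is a core for $L$ [1, Corollary 3.2.2].

For general $V$, write $V-|x|^2/2=\sup_ia_i$ almost everywhere, with affine $a_i$. Put

$$V_j=\frac{|x|^2}2+\frac1j\log\Big(\frac1j\sum_{i\le j}e^{ja_i}\Big).$$

These potentials are smooth and $1$-convex. They satisfy $V_j\le V$, and $e^{-V_j}\to f$ in $L^1$. For bounded $g$, let $\varphi_j$ be the centered solution for $V_j$ and the recentered source. Since $f\le e^{-V_j}$, the $L^2(f)$ norms of $\varphi_j,\nabla\varphi_j,\nabla^2\varphi_j$ are at most $\|g\|+o(1)$. For $\zeta\in C_c^\infty$, Cauchy–Schwarz gives $\int\nabla\varphi_j\cdot\nabla\zeta\,(e^{-V_j}-f)\to0$. A weak limit therefore solves the equation for $f$ and satisfies (7). Density extends (7) to all $g$.

This proves (6) for $s=1$. For $s\ge2$, suppose that $1\le j\le s-1$ and that the derivatives of $\phi$ through order $j+1$ have bounded norms. For an ordered list $I$ of $j$ coordinates,

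$$-L\partial_I\phi=\partial_Iu-\sum_{\emptyset\ne I'\subseteq I}\nabla\partial_{I'}V\cdot\nabla\partial_{I\setminus I'}\phi$$

in distributions, where $I'$ ranges over sublists. By (2), the tensor on the right has norm at most $1+CB\sum_{i\le j}\|\nabla^i\phi\|$. Cutoff and mollification show that $\partial_I\phi\in H^1(f)$. Apply (7) and sum over $I$ to bound $\|\nabla^{j+2}\phi\|$. Induction gives (6).

Let $F_k$ be the supremum in (1) over $\mathcal P_k$. Completing the square and using (4) and (6) gives

$$0\le F(f)-F_k=\inf_{p\in\mathcal P_k}\|\nabla(\phi-p)\|^2\le Ck^{-s}.\tag{8}$$

For $k<2(s+1)$ this follows instead from $F(f)\le1$.

With the unbiased sample covariance, define

$$\widehat F=\min\Big\{1,\ \sup_{p\in\mathcal P_k}\Big[2\widehat{\operatorname{Cov}}(u,p)-\frac1n\sum_{i=1}^n|\nabla p(X_i)|^2\Big]\Big\}.$$

This is a quadratic problem in $N\le\binom{d+k}k$ variables. For its analysis, choose centered polynomials $p_1,\dots,p_N$ that span $\mathcal P_k$ modulo constants and have orthonormal gradients in $L^2(f)$. Then $\|p_a\|\le1$ and $F_k=|b|^2\le1$, where $b_a=\operatorname{Cov}_f(u,p_a)$.

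Under a log-concave law, the $L^4$ norm of a polynomial of degree at most $k$ is at most $C^k$ times its $L^2$ norm, with an absolute $C$ [5, Theorem 7]. Minkowski's inequality extends this to gradients. The Poincaré inequality applied to $u_f^2$ bounds the fourth moment of $u_f$. Let $\widehat\Gamma$ be the empirical Gram matrix of the gradients and $\widehat b$ the sample version of $b$. Summing the variances of their entries gives

$$\mathbb E\Lambda^2\le C^kN^2/n,\qquad\Lambda=|\widehat\Gamma-I|+|\widehat b-b|.$$

If $\Lambda\le1/2$, the supremum equals $\widehat b^{\top}\widehat\Gamma^{-1}\widehat b=F_k+O(\Lambda)$. Otherwise $|\widehat F-F_k|\le1\le2\Lambda$.

Take $k=\lfloor\epsilon\ell\rfloor$ for a small absolute $\epsilon$, and report zero if $k\le1$. With $A=\log(d/\log n)\ge1$ we have $\ell A=\log n$ and $d/\ell=Ae^A$. Hence

$$\log N\le k\log(2ed/k)\le\epsilon\{2+\log(2e/\epsilon)\}\log n.$$

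For small $\epsilon$ this gives $C^kN^2\le\sqrt n$. By (8), the risk is at most $C(\ell^{-s}+n^{-1/4})\le C'\ell^{-s}$. This proves the upper bound in Theorem 1.

## 4 Lower bounds under strong convexity

From now on $x=(t,y)\in\mathbb R\times\mathbb R^D$, $D=d-1$ and $u=t$. Standard Gaussian densities are denoted by $\gamma$. Three observations serve all the lower bounds.

First, testing (1) with $t+\lambda g(y)$ and optimizing over $\lambda$ gives

$$F(f)\ge2\operatorname{Var}_ft-1+\frac{\operatorname{Cov}_f(t,g)^2}{P_f|\nabla g|^2}.\tag{9}$$

Second, Pinsker's inequality gives

$$\operatorname{TV}\{N(0,\Sigma),N(0,I)\}\le2|\Sigma-I|.\tag{10}$$

Third, suppose a class contains $f_0$ and a random $f_w$, with $F(f_w)\ge F(f_0)+\Delta$ with probability at least $4/5$. If the mixture of the laws $f_w^{\otimes n}$ is within $1/10$ of $f_0^{\otimes n}$ in total variation, the minimax risk is at least $\Delta/4$. Indeed, under one of the two laws the error is at least $\Delta/2$ with probability at least $0.35$.

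Take $c_0=1/2000$. We may assume that $d$ is large, since for bounded $d$ the sample size is bounded and two Gaussians give the result. Put $k=\lceil10\ell\rceil\le11\log n$. Then $k\le D$ and $D/2k\ge(d/\log n)^{1/2}$, so $(2k/D)^k\le n^{-5}$.

Let $\Omega$ be an array of $D^k$ independent standard Gaussians and put

$$G(y)=\langle\Omega,(y/|y|)^{\otimes k}\rangle.$$

We construct a smooth random $w$ that satisfies, for every realization and every unit vector $v$,

$$|\nabla^jw|\le Ck^{j/2},\qquad|\nabla^j\partial_vw|\le Ck^{(j+1)/2}D^{-1/2}\qquad(1\le j\le s).\tag{11}$$

It will also satisfy $\mathbb P\{w(y)\ne G(y)\}\le2e^{-D/4}$ for an independent $y\sim\gamma$.

Put $R=\sqrt{D/k}$ and let $|y|\ge\sqrt D/2$. A point $z=a+ib$ in the complex ball of radius $R/8$ about $y$ has $|b|^2\le|a|^2/4k$. On this ball the map $z\mapsto z^{\otimes k}(z\cdot z)^{-k/2}$ is holomorphic, with squared norm at most $\{(4k+1)/(4k-1)\}^k\le2$. By Cauchy's estimate it is $C/R$-Lipschitz on the ball of half the radius. The Sudakov–Fernique inequality and Gaussian concentration give an absolute $K_0$ with

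$$\mathbb P\Big\{\sup_{|z-y|\le R/16}|G(z)|>K_0\sqrt D\Big\}\le e^{-D}.$$

Call $y$ good if $|y|\ge\sqrt D/2$ and this supremum is at most $K_0\sqrt D$. An independent Gaussian point is good with probability at least $1-2e^{-D/4}$.

A $j$-linear form bounded by one on unit vectors has Hilbert–Schmidt norm at most $D^{(j-1)/2}$. Within distance $R/32$ of the good set, Cauchy's estimates therefore show that $g=G/\sqrt D$ satisfies

$$|\nabla^jg|+R|\nabla^j\partial_vg|\le CD^{(j-1)_+/2}R^{-j}\qquad(0\le j\le s).\tag{12}$$

These bounds are preserved under products. It suffices to find a cutoff $\chi$ that satisfies (12), equals one on the good set, and is supported in that neighborhood. Then $w=\chi G$ satisfies (11).

Rescale so that the neighborhood has radius $10$. By Lasry–Lions regularization [9], a bounded $1$-Lipschitz function is within one of a $1$-Lipschitz function whose gradient has an absolute Lipschitz constant. Apply this to the distance from the good set, truncated at $10$, and compose with a smooth step. The result $\chi_0$ equals one up to distance $2$, vanishes beyond distance $6$, and satisfies $|\nabla\chi_0|+|\nabla\partial_v\chi_0|\le C$.

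Let $\rho$ be the product of $D$ copies of the bump density proportional to $e^{-1/(1-t^2)}$, each rescaled to $[-D^{-1/2},D^{-1/2}]$. It is supported in the unit ball. For multi-indices $\alpha$ of order $j$, the functions $\partial^\alpha\rho/\rho$ have $L^2(\rho)$ norm at most $CD^{j/2}$. They are orthogonal when the multi-indices have different supports, and at most $2^j$ multi-indices share a support. Bessel's inequality gives

$$|\nabla^j(\rho*g)|^2\le CD^j\,\rho*|g|^2$$

for scalar $g$, and hence for vector-valued $g$. Apply this to $\nabla\chi_0$ and $\nabla\partial_v\chi_0$. It shows that $\chi=\rho*\chi_0$ is the required cutoff.

We now define the alternatives. Put $\theta=k^{-(s-1)/2}$ and $\psi=\log\cosh$. For a small fixed $\eta\in(0,1)$ set

$$f_w(t,y)=\gamma(t)\gamma(y)\frac{e^{-\eta\psi(t-\theta w(y))}}{q_w(t)},\qquad q_w(t)=\int e^{-\eta\psi(t-\theta w(y))}\gamma(y)\,dy.$$

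The first marginal is exactly Gaussian. All derivatives of $\psi$ of positive order are bounded, so those of $\log q_w$ are $O(\eta)$.

The only negative term in the Hessian of $\psi(t-\theta w)$ is $-\theta\psi'\nabla^2w$. Its operator norm is at most $C\theta k/\sqrt D$. This is bounded when $s\ge2$, and also when $s=1$ and $\log n\le\sqrt d$. For $s\ge2$, (11) bounds $\nabla^j(t-\theta w)$ and $\nabla^j\partial_v(t-\theta w)$ for $1\le j\le s-1$. By the chain rule, the tensors in (2) then differ from their Gaussian values by $O(\eta)$.

Choose $\eta$ small and multiply the observations by $\{2/(1+B)\}^{1/2}$. This places $f_0=\gamma$ and every $f_w$ in $\mathcal F_s$. It multiplies $F$ by a fixed constant, so we continue in the original scale, where $F(f_0)=1$.

To compare the experiments, generate the sample by rejection. Draw Gaussian $t_1,\dots,t_n$ and read a list of proposals $(y_j,a_j)$, with independent Gaussian $y_j$ and $a_j=w(y_j)$. For $t_i$, accept each successive unread proposal with probability $e^{-\eta\psi(t_i-\theta a_j)}$ until one is accepted. Denote it by $(y_{(i)},a_{(i)})$. Given $w$, the pairs $(t_i,y_{(i)})$ are independent with density $f_w$.

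In an ideal list, the $a_j$ are instead independent standard Gaussians, independent of the $y_j$. The pairs $(t_i,y_{(i)})$ then have law $f_0^{\otimes n}$. By Jensen's inequality the acceptance probability given $t$ is at least $e^{-|t|-1}$. The ideal procedure therefore reads more than $n^2$ proposals with probability $O(1/n)$.

At two independent Gaussian points, the mean squared covariance of $G$ is

$$\prod_{j=0}^{k-1}\frac{2j+1}{D+2j}\le(2k/D)^k\le n^{-5}.$$

By (10), the first $n^2$ entries of the two lists differ in total variation by at most $2n^2e^{-D/4}+2n^{-1/2}=o(1)$. Hence the two joint laws of the triples $(t_i,y_{(i)},a_{(i)})$ differ by $o(1)$.

It remains to find the increment. Let $m_w=P_{f_w}[t\tanh w]$, and let $m$ be the mean of $t\tanh a$ for an ideal accepted triple. Gaussian integration by parts in $t$ gives

$$m=\eta\,\mathbb E\operatorname{Cov}\{\tanh a,\ \tanh(\theta a-t)\mid t\}\ge c\theta.$$

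Indeed, both functions increase with $a$. For $|t|,|a|\le1$, their derivatives are at least $c$ and $c\theta$, and the conditional density of $a$ is bounded below.

The average of the $t_i\tanh a_{(i)}$ is within $O_{\mathbb P}(n^{-1/2})$ of $m$ in the ideal experiment, and of $m_w$ in the actual one. Since $n\theta^2\to\infty$, it follows that $m_w\ge m/2$ with probability tending to one. On that event, (9) and (11) give

$$F(f_w)-F(f_0)\ge c\theta^2/k=ck^{-s}.$$

This completes the proof of Theorem 1.

## 5 Failure of polynomial sample complexity under negative curvature

The two remaining lower bounds use the same perturbation. For a density $\nu$ on $\mathbb R^D$, a random function $|w|\le1$ and $0<\eta\le1/2$, put

$$f_0=\gamma\otimes\nu,\qquad f_w(t,y)=\gamma(t)\nu(y)\{1+\eta\,w(y)\sin t\}.\tag{13}$$

By bounded perturbation, $C_P(f_w)\le3\max\{1,C_P(\nu)\}$. The Hessian of the potential changes in operator norm by at most $C\eta(1+|\nabla w|^2+\|\nabla^2w\|_{\rm op})$. We have $F(f_0)=1$ and $\int t\sin t\,\gamma(t)\,dt=e^{-1/2}$, so (9) gives

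$$F(f_w)-F(f_0)\ge\frac{\eta^2}e\Big\{\frac{(\operatorname{Var}_\nu w)^2}{P_\nu|\nabla w|^2}-2(P_\nu w)^2\Big\}.\tag{14}$$

If the values $w(y_i)$ are independent and symmetric given the $y_i$, the mixture likelihood ratio is exactly one.

We construct a $\nu$ with bounded Poincaré constant that gives constant mass to superpolynomially many separated cells. The cells lie at the ends of exponential tails, along which many coordinates split into two wells at once.

For a large integer $m$ put $a=1+2\sqrt{\delta^{-1}\log m}$ and $R=a^3\sqrt m$. Let $\Psi$ be even, with $\Psi(0)=0$ and

$$\Psi'(z)=(1+\delta)\,(a-|z-a|)_+\qquad(z\ge0).$$

Then $0\le\Psi\le2a^2$ and $|\Psi'|\le2a$. For $0\le\tau\le1$, let $q_\tau$ be the density proportional to $e^{-z^2/2+\tau\Psi(z)}$. Its potential has second derivative in $[-\delta,3]$. On $[0,\infty)$ it is unimodal, with mode at most $2a$ and a Gaussian tail beyond $2a$. On $[-a,a]$, $q_1$ is proportional to $e^{\delta z^2/2}$, so it gives $[-1,1]$ mass at most $2m^{-2}$.

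Let $T_\tau$ be the increasing map carrying $\gamma$ to $q_\tau$. We have $|\partial_\tau q_\tau|\le2a^2q_\tau$, and each half-line always has mass $1/2$. At a point with image $z\ge0$, unimodality therefore gives

$$|\partial_\tau T_\tau|\le\frac{2a^2}{q_\tau(z)}\min\Big\{\int_0^zq_\tau,\int_z^\infty q_\tau\Big\}\le6a^3.\tag{15}$$

The same bound holds for $z<0$ by symmetry.

Let $\tau(\xi)$ be a fixed smooth step function of $\xi/R$, equal to zero for $\xi\le R/2$ and to one for $\xi\ge R$. A block is a vector $(\xi,z)\in\mathbb R\times\mathbb R^m$ with density proportional to

$$e^{-\sqrt{1+\xi^2}}\prod_{j=1}^mq_{\tau(\xi)}(z_j).$$

The dependence of $\tau$ on $\xi$ adds a matrix of norm at most $C(ma^4/R^2+a\sqrt m/R)\le Ca^{-2}$ to the Hessian of the potential. For large $m$, that Hessian lies between $-2\delta I$ and $4I$.

The block has an absolute Poincaré constant. To see this, write $z=T_{\tau(\xi)}Z$ coordinatewise, with $Z$ Gaussian and independent of $\xi$. For smooth $g$ put $h(\xi,Z)=g(\xi,z)$. By (15) and the choice of $R$,

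$$|\partial_\xi h|\le C(1+a^3\sqrt m/R)|\nabla g|\le C|\nabla g|.$$

Let $\bar h(Z)=\mathbb E[h\mid Z,\ \xi\le0]$. The Poincaré inequality for $\xi$ gives $\mathbb E(h-\bar h)^2\le C\,\mathbb E|\nabla g|^2$. On $\{\xi\le0\}$ we have $z=Z$, so the Gaussian Poincaré inequality gives $\operatorname{Var}\bar h\le2\,\mathbb E|\nabla g|^2$. Together these bound the variance of $g$.

Choose the largest $m$ with $R\le\frac12\log d$. Then

$$m\ge c\delta^3(\log d)^2/(\log\log d)^3.$$

Let $\nu$ be the product of $\lceil e^R\rceil$ blocks and enough Gaussian coordinates to reach dimension $D$. The Hessian bounds and the Poincaré inequality pass to this product.

For a block index $b$ and $\sigma\in\{-1,1\}^m$, define the convex cell

$$Q_{b,\sigma}=\{\xi_b\ge R+2,\quad\sigma_jz_{bj}\ge1\text{ for all }j,\quad\xi_{b'}\le R\text{ for all }b'\ne b\}.$$

Distinct cells are at distance at least two. Both $\mathbb P(\xi>R)$ and $\mathbb P(\xi\ge R+2)$ are of order $e^{-R}$. Given $\xi_b\ge R+2$, all the $|z_{bj}|$ exceed one with probability at least $1-2/m$. The union of the cells therefore has mass at least an absolute $c>0$.

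Fix a smooth $\varphi$ with values in $[0,1]$ such that $\varphi(0)=1$ and $\varphi=0$ on $[1/2,\infty)$. With independent uniform signs $\omega_\sigma$, put

$$w(y)=\sum_{b,\sigma}\omega_\sigma\,\varphi\big(\operatorname{dist}(y,Q_{b,\sigma})^2\big).$$

The summands have separated supports, and the squared distance to a convex set has a $2$-Lipschitz gradient. Thus $|w|\le1$, $|\nabla w|+\|\nabla^2w\|_{\rm op}\le C$ and $P_\nu w^2\ge c$.

Sign symmetry of $\nu$ gives $\mathbb E(P_\nu w)^2\le2^{-m}$. It also shows that two observations fall in supports with the same $\sigma$ with probability at most $n^22^{-m}$. Off this event, the $w(y_i)$ are independent and symmetric. For $n\le2^{m/3}$, the mixture of the alternatives (13) is therefore within $o(1)$ of the null in total variation.

Take $\eta=\delta/2$. By (14), the increment is at least $c\delta^2$ with probability tending to one. All the densities have $C_P\le C$ and $-C\delta I\preceq\nabla^2V\preceq CI$. Rescale by an absolute factor to make $C_P\le1$, and run the construction with a small absolute multiple of $\delta$. This proves Theorem 2.

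## 6 A nearly exponential lower bound

**Theorem 3.** *Let $u=x_1$. There are absolute $K,c>0$ such that, for all sufficiently large $d$,*

$$\mathcal R_n\big(\mathcal G(K\log d,K\log d)\big)\ge c\qquad\text{whenever}\qquad\log n\le cd/\log d.$$

We concentrate $\nu$ near an embedded flat torus that has exponentially many eigenvalues comparable to its spectral gap. Periodized Gaussian embeddings of tori are studied in [7]. Throughout, $m=\lfloor d/(C_1\log d)\rfloor$ for a large absolute $C_1$, and $o(1)$ refers to $d\to\infty$.

The Conway–Thompson theorem [11, Theorem II.9.5] gives a self-dual lattice in $\mathbb R^m$ with minimum distance at least $c\sqrt m$. Dilate it by an absolute factor to obtain a lattice $\Lambda$ with minimum distance at least $10\sqrt m$. The torus $T=\mathbb R^m/\Lambda$ has volume at most $C^m$ and Poincaré constant at most $C/m$.

By van der Corput's theorem, a symmetric convex body whose volume exceeds $j2^m$ times the covolume of a lattice contains $j$ pairs of nonzero lattice points. Hence $T$ has $N=2^m$ pairs of nonzero frequencies $\pm\xi$ with $|\xi|\le C\sqrt m$.

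Put $r_0=1/40$. We construct a smooth $\Phi:T\to\mathbb R^D$ such that, for unit $v$,

$$\begin{gathered}|\Phi|\le2,\qquad\tfrac12\le|\partial_v\Phi|\le2,\qquad|\partial_v^2\Phi|\le2,\\|\Phi(\theta)-\Phi(\theta')|\ge r_0/2\quad\text{if }\operatorname{dist}(\theta,\theta')\ge r_0.\end{gathered}\tag{16}$$

The kernel $\sum_{\lambda\in\Lambda}e^{-|\theta-\theta'-\lambda|^2/2}$ has positive Fourier coefficients. It is therefore the Gram kernel of a smooth map $\Phi_0$ into a Hilbert space. A translate of $\Lambda$ has at most one point of norm below $5\sqrt m$, and at most $(j+2)^m$ points of norm below $5(j+1)\sqrt m$. The terms other than the nearest one thus contribute $o(1)$ to the kernel and to its directional derivatives through order six. Consequently

$$|\Phi_0|^2=1+o(1),\qquad|\partial_v\Phi_0|^2=1+o(1),\qquad|\partial_v^2\Phi_0|^2=3+o(1),\qquad|\partial_v^3\Phi_0|\le C,$$

and the squared distance between two images is $2-2e^{-\operatorname{dist}(\theta,\theta')^2/2}+o(1)$. Truncating the Fourier series makes the Hilbert space finite-dimensional without affecting these statements.

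The vectors $\Phi_0(\theta)$, $\partial_v\Phi_0(\theta)$, $\partial_v^2\Phi_0(\theta)$ and $\Phi_0(\theta)-\Phi_0(\theta')$ form a bounded set. By the volume bound on $T$, its covering number at scale $\epsilon\le1$ is at most $(Cm/\epsilon)^{2m}$. Dudley's inequality bounds its Gaussian complexity by $C\sqrt{m\log m}$. By the matrix deviation inequality [14, Theorem 9.1.1], a normalized Gaussian matrix with $D$ rows changes the norms in such a set by at most $C\sqrt{m\log m/D}$, uniformly and in expectation. For large $C_1$, composing $\Phi_0$ with one realization gives (16).

Let $\beta=C_2d$, where the absolute constant $C_2$ will be chosen last. Let $\nu_0$ be the density of $y=\Phi(\theta)+\beta^{-1/2}Z$, with $\theta$ uniform and $Z$ an independent standard Gaussian. By (16), $C_P(\nu_0)\le C/m$. This density is proportional to $e^{-\beta U_0}$, where

$$U_0(y)=-\beta^{-1}\log\Big\{\beta^{m/2}\int_Te^{-\beta|y-\Phi(\theta)|^2/2}\,d\theta\Big\}$$

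and $d\theta$ is Lebesgue measure. Its Hessian may be large far from $\Phi(T)$. We first bound it near $\Phi(T)$ and then modify the potential elsewhere.

Put $r(y)=\operatorname{dist}(y,\Phi(T))$ and $\rho=r_0/8$. Suppose $r(y)\le\rho$, and let $\theta_*$ attain the distance. By (16), the function $|y-\Phi(\theta)|^2/2$ has Hessian between $I/8$ and $5I$ on the ball of radius $r_0$ about $\theta_*$. Outside that ball it exceeds its minimum by at least $4\rho^2$.

For large $C_2$, the conditional law of $\theta$ given $y$ therefore gives the complement of the ball mass at most $(C\beta)^{m/2}e^{-4\rho^2\beta}\le e^{-c\beta}$. On the ball it is $\beta/8$-convex, with mean squared distance from $\theta_*$ at most $Cm/\beta=o(1)$. It follows that

$$\operatorname{Var}(g\mid y)\le8\beta^{-1}\mathbb E[|\nabla g|^2\mid y]+4e^{-c\beta}\|g\|_\infty^2\tag{17}$$

for smooth $g$ on $T$. Since $\nabla U_0=y-\mathbb E[\Phi\mid y]$ and $\nabla^2U_0=I-\beta\operatorname{Cov}(\Phi\mid y)$, we obtain

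$$U_0=r^2/2+o(1),\qquad|\nabla U_0|=r+o(1),\qquad\|\nabla^2U_0\|_{\rm op}\le33\qquad(r\le\rho).\tag{18}$$

Fix $y_0\in\Phi(T)$ and put $\epsilon=\rho^2/200$ and $U_1=\epsilon(1+|y-y_0|^2)$. In the tube $\{r\le\rho\}$ we have $\epsilon\le U_1\le26\epsilon$ and $|\nabla U_1|\le10\epsilon$. Let $\Theta$ be smooth and concave, equal to $\min(z,0)$ for $|z|\ge1$, with $\Theta''<0$ on $(-1,1)$. For a small $\epsilon'\le\epsilon/4$ define

$$U=U_1+\epsilon'\,\Theta\{(U_0-U_1)/\epsilon'\}$$

in the tube, and $U=U_1$ outside it. By (18), $U$ is smooth, its Hessian is bounded independently of $C_2$, and $U=U_0$ on $\{r^2\le\epsilon\}$. Let $\nu$ be proportional to $e^{-\beta U}$.

On $\{r^2\ge\epsilon/4\}$ we have $U\ge\epsilon/9$ and $U\ge c(1+|y-y_0|^2)$. On the ball of radius $\sqrt\epsilon/4$ about $y_0$ we have $U\le\epsilon/30$. Comparing the integrals shows that $\nu$ gives the first set mass at most $C^de^{-c\beta}$. A Gaussian tail bound gives the same for $\nu_0$. The two densities are proportional on $\{r^2\le\epsilon\}$. For large $C_2$, their ratio there is $1+O(e^{-c\beta})$, and their total variation distance is $O(e^{-c\beta})$.

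We next prove $C_P(\nu)\le C/m$. Away from $\Phi(T)$, the potential has either a substantial gradient or a direction of negative curvature. Estimates of this kind are familiar for energy landscapes in fixed dimension [10]. Here they must be uniform in $d$.

Let $W$ be $\nabla(U_0-U_1)$ multiplied by a smooth function of $U_0$ that equals one below $\rho^2/4$ and zero above $\rho^2/3$. Extend $W$ by zero outside the tube. Then $|W|\le1$ and $|\nabla W|^2\le Cd$. For small $\epsilon'$ and large $A$, both independent of $C_2$, we claim

$$Q:=A|\nabla U|^2-\nabla^2U(W,W)\ge1\qquad(r^2\ge\epsilon/4).\tag{19}$$

Off the layer $|U_0-U_1|\le\epsilon'$ in the tube, $U$ equals $U_0$ or $U_1$, and its gradient is bounded below. On the layer, $r^2\ge\epsilon$ and

$$\nabla U=\nabla U_1+\Theta'W,\qquad2\epsilon^{3/2}\le|\nabla U_1|\le10\epsilon,\qquad\sqrt\epsilon/2\le|W|\le1.$$

The gradient is again bounded below if $\Theta'\le\epsilon^{3/2}$ or $\Theta'\ge1/2$. In the remaining case $\Theta''\le-c$, and

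$$\nabla^2U(W,W)\le C+\Theta''|W|^4/\epsilon'\le-1$$

for small $\epsilon'$. Taking $A$ large proves (19). Everywhere we have $Q\ge-C$.

Let $g$ be smooth and constant outside a compact set. Integration by parts and Cauchy–Schwarz give

$$\beta^2P_\nu[|\nabla U|^2g^2]\le2\beta P_\nu[g^2\Delta U]+4P_\nu|\nabla g|^2.$$

For the vector field $Y=gW$, two integrations by parts give

$$0\le P_\nu(\operatorname{div}Y-\beta\nabla U\cdot Y)^2=P_\nu\big[\beta\nabla^2U(Y,Y)+\operatorname{tr}\{(\nabla Y)^2\}\big].$$

The last trace is at most $2|\nabla g|^2+Cdg^2$, and $\Delta U\le Cd$. Combining the two inequalities yields

$$P_\nu[Qg^2]\le\frac C\beta P_\nu|\nabla g|^2+\frac C{C_2}P_\nu g^2.$$

Let $\chi$ be a smooth function of $U_0$ with values in $[0,1]$, equal to one below $\epsilon/6$ and to zero above $\epsilon/3$, extended by zero outside the tube. For large $C_2$, (19) now gives

$$P_\nu g^2\le C\beta^{-1}P_\nu|\nabla g|^2+CP_\nu(\chi g)^2.$$

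Subtract a constant from $g$ so that $P_\nu(\chi g)=0$. On the support of $\chi$ the densities $\nu$ and $\nu_0$ are proportional, so

$$P_\nu(\chi g)^2\le Cm^{-1}P_\nu(|\nabla g|^2+g^2).$$

Absorbing the last term proves $C_P(\nu)\le C/m$.

It remains to choose $w$. Let $G$ be the centered Gaussian field on $T$ with covariance $N^{-1}\sum_\xi\cos\{\xi\cdot(\theta-\theta')\}$, using one frequency from each of the $N$ pairs. Then $\mathbb E|\nabla G|^2\le Cm$, and the mean squared covariance at two uniform points is $1/(2N)$. Put

$$h=\sin G,\qquad w(y)=\chi(y)\,\mathbb E[h(\theta)\mid y],$$

where the conditional expectation holds $G$ fixed.

By Hermite expansion, the covariance of one bounded function of two standard Gaussians is at most a constant times the absolute value of their correlation. Hence the averages of $h$ and $h^2$ over $T$ converge in probability to $0$ and to a positive constant. By Markov's inequality, the average of $|\nabla h|^2$ is at most $Cm$ with probability at least $9/10$.

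The gradient of $\mathbb E[h\mid y]$ is $\beta\operatorname{Cov}(h,\Phi\mid y)$. Its second derivative in direction $v$ is $\beta^2$ times the conditional covariance of $h$ with $\{v\cdot(\Phi-\mathbb E[\Phi\mid y])\}^2$. In the tube, $\operatorname{Cov}(\Phi\mid y)\preceq C\beta^{-1}I$. Therefore

$$|\nabla w|^2\le C+C\beta\operatorname{Var}(h\mid y)\le C\beta,\qquad\|\nabla^2w\|_{\rm op}\le C\beta.$$

On the event just described, (17) bounds the mean of $\operatorname{Var}(h\mid y)$ by $Cm/\beta=o(1)$. With probability at least $4/5$ we thus have

$$P_\nu|\nabla w|^2\le Cm,\qquad P_\nu w^2\ge c,\qquad P_\nu w=o(1).\tag{20}$$

To sample from (13), draw $y_i\sim\nu$, draw $\theta_i$ from the conditional law used above, and draw $t_i$ with density $\gamma(t)\{1+\eta\chi(y_i)h(\theta_i)\sin t\}$. The $\theta_i$ are independent and uniform up to total variation $Cne^{-c\beta}$. By (10), replacing the $G(\theta_i)$ by independent Gaussians costs a further $2n/\sqrt N$. After this replacement the observations have the null law. For $n\le2^{m/3}$, the total cost is $o(1)$.

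Finally, multiply $y$ by $\sqrt m$ and take $\eta=1/2$. All the densities in (13) now have $C_P\le C$ and potentials with Hessian norm at most $C\beta/m\le C\log d$. By (14) and (20), the increment is at least an absolute constant with probability at least $4/5$. A last rescaling by an absolute factor makes $C_P\le1$ and proves Theorem 3.

## References

[1] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer (2014).

[2] P. Bizeul and B. Klartag, *Entropy and learning of Lipschitz functions under log-concave measures*, arXiv:2509.10355.

[3] *Gaussian-rate polynomial approximation for strongly log-concave measures*, arXiv:2612.44755. See also arXiv:2612.27425, Theorem 40.

[4] V. Cabannes and F. Bach, *The Galerkin method beats graph-based approaches for spectral algorithms*, AISTATS (2024).

[5] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, Math. Res. Lett. 8 (2001), 233–248.

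[6] Y. Chaubet and V. Divol, *Minimax spectral estimation of weighted Laplace operators*, arXiv:2511.22694.

[7] I. Haviv and O. Regev, *The Euclidean distortion of flat tori*, J. Topol. Anal. 5 (2013), 205–223.

[8] B. Klartag and E. Putterman, *Spectral monotonicity under Gaussian convolution*, arXiv:2107.09496.

[9] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel J. Math. 55 (1986), 257–266.

[10] G. Menz and A. Schlichting, *Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape*, Ann. Probab. 42 (2014), 1809–1884.

[11] J. Milnor and D. Husemoller, *Symmetric Bilinear Forms*, Springer (1973).

[12] L. Pillaud-Vivien, F. Bach, T. Lelièvre, A. Rudi and G. Stoltz, *Statistical estimation of the Poincaré constant and application to sampling multimodal distributions*, arXiv:1910.14564.

[13] S. Schubr, *Sharp minimax rates for inverse diffusion metric inference*, Luminary Oddities (November 2026).

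[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
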